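# A Short Proof that Proportional-Edge Proximity Catch Digraphs Have Tractable Minimum Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Manukyan and Ceyhan that an exact minimum dominating set of a proportional-edge proximity catch digraph (PE-PCD) can be found in time polynomial in the number of observations. These sets are the prototype sets of PE-PCD classifiers. Every proximity region, inside or outside the convex hull of the non-target class, is a sublevel set of an affine function on a cell, so one inclusion proves exactness. The cell of a point is read off from a linear program, so the Delaunay tessellation is never constructed. We recover the original bounds, with constants independent of the dimension, and make explicit the unavoidable dependence on the size of the target class. In fixed dimension, the running time improves to $O(m^2+mn)$ for $n$ target and $m$ non-target points.

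*Keywords:* Barycentric coordinates, Class cover problem, Delaunay tessellation, Domination, Linear programming, Prototype selection

## 1 Introduction

A class cover summarizes one class of a training data set by a few regions, each attached to an observation called a *prototype*. If an arc is drawn from each observation to those in its region, the smallest prototype sets are the minimum dominating sets (MDSs) of the resulting digraph. Priebe et al. (2001) introduced this model with balls as regions. Ceyhan and Priebe (2005) used *proportional-edge* (PE) regions instead, which are simplices inside the Delaunay cells of the other class. They observed that three extreme points dominate all points in a triangle, and noted that an MDS can be found in polynomial time.

Manukyan and Ceyhan (2017) extended PE regions beyond the convex hull and built classifiers from them. A journal version appeared in 2020; our numbering and comparisons refer to the 2017 report. Their main result, Theorem 3.3.4, concerns $m$ non-target points in $\mathbb R^d$. It states that their Algorithm 4 finds an exact MDS, of size $O(d\,m^{\lceil d/2\rceil})$, in time

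$$O\big(d^k m^2+2^d m^{\lceil d/2\rceil}\big)\quad\text{for some }k>1. \tag{1}$$

The number $n$ of target points does not appear in (1), because the work spent on scanning them is not counted. A term linear in $n$ cannot be avoided. Indeed, put all target points in one cell. If an algorithm neither reads nor reports one of them, then moving that point to another cell makes the output wrong. We count all the work, and obtain (1) plus a term linear in $n$. When $n=O(m)$, we obtain (1) itself.

The original proof describes vertex regions by a planar argument followed by an induction on $d$. It then compares distances with barycentric coordinates and proves separate domination theorems for bounded and unbounded cells. Finally, it invokes a Delaunay construction algorithm and the upper bound theorem for polytopes. In this article, one identity replaces the induction, one inclusion replaces the domination theorems, and a direct count replaces the upper bound theorem. The tessellation is not constructed at all. Beyond the basic definition of the tessellation, we rely only on standard algorithms for linear programming.

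The ingredients have earlier sources. Local extremum points are due to Ceyhan and Priebe (2005), and the search through their subsets is that of Manukyan and Ceyhan (2017). The linear program for a Delaunay cell is described by Fukuda (2004), and Chang et al. (2018) compute only the cells they need in Delaunay interpolation. Our count adapts the generic direction argument of Seidel (1995), and the identity for vertex regions is the usual one for barycentric subdivisions. Our contribution is to combine these into a shorter proof with a better running time.

Section 2 counts the cells and locates points in cells and vertex regions. Section 3 defines the digraph and proves the theorem, and Section 4 discusses the proof. The Appendix makes one constant independent of $d$.

## 2 Tessellations and Auxiliary Tools

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be the *target* and *non-target* classes. Put $n=|\mathcal X|$, $m=|\mathcal Y|\ge d+1$ and $h=\lceil d/2\rceil$. As usual, $\mathcal Y$ is in general position: no $d+1$ of its points lie on a hyperplane, and no $d+2$ on a sphere. Arithmetic operations and comparisons have unit cost. Implied constants are absolute unless $d$ is said to be fixed.

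### 2.1 Delaunay Cells and Outer Simplices

The *barycentric coordinates* of a simplex with vertices $y_1,\dots,y_{d+1}$ are the affine functions $w_i$ determined by $x=\sum_i w_i(x)y_i$ and $\sum_i w_i(x)=1$. The interior of the simplex is the set on which they are all positive.

A *Delaunay cell* is a $d$-simplex with vertices in $\mathcal Y$ whose circumsphere has no point of $\mathcal Y$ inside. These cells tessellate the convex hull $C_H(\mathcal Y)$.

Let $C_M$ be the mean of the points of $\mathcal Y$ on the boundary of the hull. It is an interior point of the hull. With the origin at $C_M$, the *outer simplex* of a hull facet with vertex set $V$ is

$$\Big\{\sum_{y\in V}a_y\,y:\ a_y\ge0,\ \sum_{y\in V}a_y\ge1\Big\}.$$

The outer simplices tessellate the rest of $\mathbb R^d$. We use the word *cell* for both kinds of region. PE regions are defined for interior points of cells, so we assume that no target point lies on a cell boundary. Our assumptions hold almost surely for independent observations with densities.

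**Proposition 2.1.1.** *There are at most $2m^h$ Delaunay cells and at most $4m^h$ outer simplices.*

**Proof:** Consider any family of $d$-simplices with disjoint interiors and with vertices among $p$ points. Fix a vector $v$ parallel to none of their facets. In a given simplex, each barycentric coordinate strictly increases or strictly decreases along $v$, and both cases occur since the coordinates sum to $1$. So for some $u\in\{v,-v\}$, the set $I$ of vertices whose coordinates decrease along $u$ satisfies $1\le|I|\le\lfloor(d+1)/2\rfloor=h$.

At the centroid $g$ of $I$, the decreasing coordinates are positive and the increasing ones are zero. Hence $g+\varepsilon u$ is interior to the simplex for all small $\varepsilon>0$. Thus $(I,u)$ determines the simplex, and the family has at most $2p^h$ members.

Apply this to the Delaunay cells, and then to the simplices joining $C_M$ to the hull facets. In the second case $p=m+1$, and $(m+1)^h\le e^{h/m}m^h<2m^h$ because $m\ge2h$. ∎

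### 2.2 Locating a Point

Let the origin be any interior point of $C_H(\mathcal Y)$. For $x\in\mathbb R^d$, consider two linear programs whose unknowns are the coefficients of a function $\ell$:

- **(O)** maximize $\ell(x)$ over linear $\ell$ with $\ell(y)\le1$ for all $y\in\mathcal Y$;
- **(D)** maximize $\ell(x)$ over affine $\ell$ with $\ell(y)\le\|y\|^2$ for all $y\in\mathcal Y$.

**Proposition 2.2.1.**

*(a) The value of (O) is less than, equal to, or greater than $1$ according as $x$ is interior to, on the boundary of, or outside $C_H(\mathcal Y)$.*

*(b) Let the origin be $C_M$, and let $x$ be interior to a cell $C$ with vertex set $V$. Use (D) if $C$ is a Delaunay cell, and (O) otherwise. Then the maximizer is unique, and its constraints are tight exactly at the points of $V$.*

**Proof:** (a) Write $x=tx'$ with $t\ge0$ and $x'$ in a hull facet $F$. Every feasible $\ell$ has $\ell(x')\le1$, and the linear function $\ell_F$ that equals $1$ on $F$ is feasible. So the value is $t$.

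(b) There is a feasible $\ell_C$ that is tight exactly on $V$. For the outer simplex of $F$, take $\ell_F$. For a Delaunay cell with circumcenter $q$ and circumradius $\rho$, take the affine function $\|z\|^2-\|z-q\|^2+\rho^2$.

Write $x=\sum_{y\in V}a_y\,y$ with all $a_y>0$, and with $\sum a_y=1$ in the Delaunay case. Every feasible $\ell$ satisfies

$$\ell(x)=\sum_{y\in V}a_y\ell(y)\le\sum_{y\in V}a_y\ell_C(y)=\ell_C(x).$$

Equality forces $\ell=\ell_C$ on $V$. Since $V$ is an affine basis in the Delaunay case and a linear basis otherwise, it forces $\ell=\ell_C$. ∎

A linear program with $s$ variables and $m$ constraints can be solved deterministically in time $s^{O(s)}m$ (Chazelle and Matoušek, 1996). So the time $\Lambda$ needed to solve (O), or (D) for a point in the hull, is $O(m)$ for fixed $d$. The Appendix checks that, with an absolute constant,

$$\Lambda=O\big(m+2^dm^{h-1}\big). \tag{2}$$

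### 2.3 Vertex Regions

Let $M$ be an interior point of a simplex with vertices $y_1,\dots,y_{d+1}$, and put $\mu_i=w_i(M)$. For a nonempty index set $I$, let

$$\mu_I=\sum_{k\in I}\mu_k,\qquad M_I=\frac1{\mu_I}\sum_{k\in I}\mu_ky_k .$$

The points $M_I$ are the centers of the faces, obtained from $M$ by repeatedly projecting from a vertex to the opposite face. The *vertex region* $R_M(y_i)$ is the convex hull of those $M_I$ with $i\in I$.

**Proposition 2.3.1.** *A point $x$ of the simplex lies in $R_M(y_i)$ if and only if $t_k:=w_k(x)/\mu_k$ is largest at $k=i$.*

**Proof:** The affine inequalities $t_i\ge t_k$ hold at each $M_I$ with $i\in I$, and hence on $R_M(y_i)$. Conversely, relabel so that $i=1$ and $t_1\ge\dots\ge t_{d+1}\ge t_{d+2}:=0$. With $[k]=\{1,\dots,k\}$, telescoping gives

$$x=\sum_{k=1}^{d+1}(t_k-t_{k+1})\,\mu_{[k]}\,M_{[k]}.$$

The coefficients are nonnegative and sum to $\sum_k\mu_kt_k=1$. ∎

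From now on $M$ is the centroid, as in the PE-PCD classifiers. The vertex region of a point is then given by its largest barycentric coordinate.

## 3 Proximity Regions and Their Digraphs

### 3.1 Proportional-Edge Maps

Fix an expansion parameter $r>1$, and let $x$ lie in the interior $C^o$ of a cell $C$. The open PE region $N(x)$ is defined as follows.

- If $C$ is a Delaunay cell, assign to $x$ a vertex $y_i$ with $x\in R_M(y_i)$, breaking ties by any fixed rule. Take the hyperplane through $x$ parallel to the face opposite $y_i$, and move it to $r$ times its distance from $y_i$. Then $N(x)$ is the part of $C^o$ on the same side as $y_i$.
- If $C$ is the outer simplex of a facet $F$, take the hyperplane through $x$ parallel to $F$, and move it to $r$ times its distance from $F$. Then $N(x)$ is the part of $C^o$ on the same side as $F$.

Define the *height function* of $x$ by $\phi_x=1-w_i$ in the first case and $\phi_x=\ell_F-1$ in the second. It is affine and positive on $C^o$. It vanishes at $y_i$ or on $F$, and its level sets are the parallel hyperplanes just used. It is therefore proportional to the distance in the definition, and in both cases

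$$N(x)=\{z\in C^o:\ \phi_x(z)<r\,\phi_x(x)\}. \tag{3}$$

A Delaunay cell has $d+1$ possible height functions, and an outer simplex has one.

The PE-PCD has vertex set $\mathcal X$ and an arc from $x$ to $z$ whenever $z\in N(x)$. A vertex *dominates* itself and its out-neighbors. An MDS is a smallest set of vertices that together dominate $\mathcal X$.

*Remark.* For closed regions, with $\le$ in (3), everything below holds verbatim for all $r\ge1$. This also covers open regions with $r=1$, since the two domination relations then agree unless some height function takes equal values at two target points of its cell. That event has probability zero.

### 3.2 Minimum Dominating Sets

Steps 3 and 4 below make the same selection as Algorithm 4 of Manukyan and Ceyhan (2017). Steps 1 and 2 supply the occupied cells, which are the only cells that selection uses.

**Algorithm 1** (an exact MDS of the PE-PCD).

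1. With the origin at the mean of $\mathcal Y$, solve (O) for each point of $\mathcal Y$. Move the origin to the mean $C_M$ of the points with value $1$.
2. For each $x\in\mathcal X$, solve (O), and if the value is less than $1$, solve (D). Read off the cell of $x$ from the tight constraints of the last program solved, and compute $\phi_x$.
3. Group the target points by cell and height function. In each group choose a point of greatest height, called its *local extremum point*.
4. In each occupied cell, try all subsets of the local extremum points, and keep a smallest one that dominates the target points of the cell. Return the union $S$ of these subsets.

**Theorem 3.2.1.** *Algorithm 1 returns an exact MDS. It has at most $d+1$ points in each Delaunay cell, and exactly one in each occupied outer simplex.*

**Proof:** Steps 1 and 2 are correct by Propositions 2.2.1 and 2.3.1. For $x\in\mathcal X$, let $x^*$ be the local extremum point of its group. By (3),

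$$x\in N(x)\subseteq N(x^*).$$

So the map $x\mapsto x^*$ sends any dominating set to a dominating set that is no larger. Hence some MDS consists of local extremum points. No arc joins two cells, so such a set can be minimized cell by cell, which is Step 4. Each cell has at most one local extremum point per height function, and each occupied cell needs at least one. ∎

**Theorem 3.2.2.** *Algorithm 1 finds an exact MDS $S$ with $|S|\le(2d+6)\,m^{\lceil d/2\rceil}$, in time*

$$O\Big(\big(1+\tfrac nm\big)\big(m^2+2^dm^{\lceil d/2\rceil}\big)\Big). \tag{4}$$

*In particular, (1) holds for every $k\ge0$ up to a term linear in $n$, and holds as written when $n=O(m)$. For fixed $d$, the time is $O(m^2+mn)$.*

**Proof:** By Theorem 3.2.1 and Proposition 2.1.1, $S$ is an MDS and $|S|\le2(d+1)m^h+4m^h$.

The algorithm solves at most $m+2n$ linear programs. For each target point, it takes $O(dm)$ time to find the tight constraints. It takes $O(d^3)$ time to evaluate all height functions of the cell at that point, by solving a linear system. Radix sorting the lists of vertex indices groups the points in $O(d(m+n))$ time. In Step 4, each target point is compared with at most $2^{d+1}$ subsets of at most $d+1$ points. The total is

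$$O\big((m+n)(\Lambda+dm+d\,2^d)\big).$$

For fixed $d$, this is $O(m^2+mn)$. For general $d$, the quantity $dm+d\,2^d$ is $O(m)$ when $d\le2$. When $d\ge3$ it is $O(2^dm^{h-1})$, because $d<m\le m^{h-1}$. Together with (2), this gives (4). ∎

## 4 Summary and Discussion

PE-PCDs have tractable MDSs because the proximity regions in a cell form at most $d+1$ chains under inclusion. Formula (3) shows this for bounded and unbounded cells at once. The shape of the vertex regions and the empty sphere property are needed only to find the chain to which a point belongs.

Avoiding the tessellation also removes a real difficulty. The original proof charges $O(d^km^2)$ for constructing it, but in fixed dimension it can have on the order of $m^{\lceil d/2\rceil}$ cells (Klee, 1980). For $d\ge5$, that step therefore needs a different justification, such as the optimal convex hull algorithm of Chazelle (1993). Our proof needs no such algorithm, and in fixed dimension the exponent of its running time does not grow with $d$. If one asks only for polynomial time in fixed dimension, even the cited linear programming bound is unnecessary, since (O) and (D) can be solved by trying all sets of at most $d+1$ constraints.

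We have not addressed the consistency or the empirical performance of PE-PCD classifiers. Whether locating points by linear programming also speeds up their training in practice remains to be tested.

## 5 Appendix

### 5.1 Proof of the Bound (2)

By the result of Chazelle and Matoušek, there is an absolute constant $c$ such that each program can be solved in time $O(d^{cd}m)$. This is $O(m)$ if $d\le4$. If $d\ge5$ and $m\ge d^{6c}$, then $d^{cd}\le m^{d/6}\le m^{h-2}$, so the time is $O(m^{h-1})$.

In the remaining case $m<d^{6c}$, we use the simplex method. Both feasible regions contain $\ell=0$, and neither contains a line, since $\mathcal Y$ affinely spans $\mathbb R^d$. A first vertex is reached from $0$ in at most $d+1$ moves. Each move follows a line that keeps the tight constraints tight, until a new constraint becomes tight.

A vertex $\ell$ of (O) gives a hull facet, lying in the hyperplane $\ell=1$. A vertex $\ell$ of (D) gives a Delaunay cell, with circumsphere $\|z\|^2=\ell(z)$. Distinct vertices give distinct facets or cells, so there are at most $4m^h$ vertices by Proposition 2.1.1. By general position no vertex is degenerate. Hence every pivot increases the objective, and no vertex is visited twice.

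Each move or pivot takes time polynomial in $d$ and $m$, and here $m=d^{O(1)}$. The total is therefore $d^{O(1)}m^{h-1}=O(2^dm^{h-1})$. ∎

## 6 Abbreviations

| Abbreviation | Meaning |
|---|---|
| MDS | Minimum dominating set |
| PE | Proportional-edge |
| PE-PCD | Proportional-edge proximity catch digraph |
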